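# A SHORT PROOF THAT CONSTANT-DEPTH GRAPH NEURAL NETWORKS SOLVE MOST SPARSE BINARY LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network (GNN) of constant depth sees only a bounded-radius neighborhood of each variable of a linear program (LP). Li et al. (2025) showed that such a network, of constant width, can nevertheless return $(1+\epsilon)$-approximate primal and dual solutions for all but an $\eta$ fraction of sparse binary LPs. Their argument removes dense rows and columns, calls a separately analyzed distributed algorithm, and repairs its output. We give a short, self-contained proof that needs none of these steps. The network repeats a single multiplicative update on the whole instance. Its analysis uses one telescoping product and elementary convexity inequalities, and the average-case part is a second-moment count. The network has width two, and its depth is below the explicit bound of Li et al. (2025), with a squared-logarithmic rather than superlinear dependence on the average degree.

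## 1 INTRODUCTION

Learning to Optimize uses trained models to replace or assist hand-designed solvers. For linear programming the model is often a GNN on the bipartite graph of the instance, which has a left node for each variable, a right node for each constraint, and an edge for each non-zero entry of the constraint matrix. In experiments, a few layers already give useful predictions (Li et al., 2024a).

The first theoretical explanations (Chen et al., 2023; Qian et al., 2024; Li et al., 2024c) needed networks whose depth grows with the instance. Some growth is unavoidable in the worst case, even for sparse binary LPs, by a lower bound of Kuhn et al. (2016). Li et al. (2025, Theorem 3) proved that constant depth and width suffice if a small fraction of the instances may be given up.

Their proof, the only one we know of, has three parts. Tail estimates show that few rows and columns are dense, and that few columns meet a dense row. A deletion-and-repair argument then reduces the problem to bounded degrees. Finally, the reduced LP is solved by the algorithm of Li et al. (2024b), whose analysis is the subject of a separate paper. We replace all three parts, including the imported one.

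### 1.1 Our contributions

We prove the theorem from first principles (Theorem 1). We retain exact feasibility, the simultaneous primal and dual guarantees, and the explicit depth bound.

**Sparse Binary LPs.** Write $|\boldsymbol z|$ for the sum of the entries of a non-negative vector $\boldsymbol z$. A matrix $\boldsymbol A\in\{0,1\}^{m\times n}$ with $N\ge1$ non-zero entries defines the primal and dual LPs

$$\max\{|\boldsymbol x| : \boldsymbol A\boldsymbol x\le\boldsymbol 1,\ \boldsymbol x\ge0\}\qquad\text{and}\qquad\min\{|\boldsymbol y| : \boldsymbol A^T\boldsymbol y\ge\boldsymbol 1,\ \boldsymbol y\ge0\}.$$

Their common value is denoted by $\mathrm{opt}(\boldsymbol A)$. A *$(1+\epsilon)$-approximate solution* is a feasible vector whose value is within a factor $1+\epsilon$ of $\mathrm{opt}(\boldsymbol A)$. The sparse regime is $m=\Theta(n)$ and $N=O(m+n)$, so the average degrees $N/m$ and $N/n$ are at most some constant $D$. Individual degrees are unrestricted.

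**Our Ideas.** We fix an integer $p$ and iterate, with entrywise powers and division,

$$\boldsymbol y\leftarrow(\boldsymbol A\boldsymbol x)^p,\qquad \boldsymbol x\leftarrow\boldsymbol x\big/(\boldsymbol A^T\boldsymbol y)^{1/p}.\tag{1}$$

Two observations make the proof short.

- Observation 1: Whatever the degrees are, each step of (1) produces a feasible $\boldsymbol x$. In particular $x_j\le1$. Starting from $x_j=1$, the numbers by which $x_j$ is divided therefore have product at least 1, and this yields dual feasibility.
- Observation 2: The number of steps required depends only on $\epsilon$ and the ratio $N/\mathrm{opt}(\boldsymbol A)$. Randomness is needed only to bound this ratio, so dense rows and columns require no special treatment.

**Remark 1.** If $\boldsymbol A$ has a zero column, the primal is unbounded and the dual is infeasible. The theorem therefore needs a convention, which Li et al. (2025) leave implicit. One may delete zero columns when forming the LPs, or count only matrices without zero columns. We prove both versions. Throughout, the LPs and $\mathrm{opt}(\boldsymbol A)$ refer to the non-zero columns of $\boldsymbol A$.

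## 2 DISTRIBUTED LP ALGORITHMS AND GNNS

This section describes the earlier algorithms and ideas on which we draw, and then fixes the network model.

### 2.1 Distributed algorithms for packing and covering LPs

**Earlier Algorithms.** Let $\Gamma_p$ and $\Gamma_d$ be the largest column sum and row sum of $\boldsymbol A$. Kuhn et al. (2006) obtain a $(1+\epsilon)$-approximation in $O(\log\Gamma_p\log\Gamma_d/\epsilon^4)$ rounds. Li et al. (2024b) need $O(\Gamma_d\log\Gamma_p/\epsilon^2)$ rounds, using greedy selection in two-hop neighborhoods, a threshold rule and a charging argument. Allen-Zhu & Orecchia (2015) and Diakonikolas & Orecchia (2017) take truncated gradient steps on a smoothed objective. Diakonikolas & Kornowski (2026) give a parallel algorithm with nearly linear dependence on $1/\epsilon$. The bounds stated in these works grow with the maximum degree or with the instance size, so they do not directly give constant depth on random sparse instances.

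**Origins of the Iteration.** The ingredients of (1) have clear precedents.

- Diakonikolas & Orecchia (2017) work with the objective $|\boldsymbol x|-\frac1{p+1}\sum_i(\boldsymbol A\boldsymbol x)_i^{p+1}$ and average the vectors $(\boldsymbol A\boldsymbol x)^p$ to form a dual solution. Theirs is the closest LP algorithm to ours that we know.
- Update (1) maximizes the lower bound on this objective given by Jensen's inequality. That device, which appears in Claim 2, is standard in non-negative matrix factorization (Lee & Seung, 2001; Févotte & Idier, 2011). See Chu & Li (2026) for related updates that multiply by a power of a gradient.
- Telescoping a multiplicative iteration with bounded iterates and then averaging, as in Claim 3, is how Cohen et al. (2019) analyze their algorithm for the John ellipsoid.

Our contribution is to combine these ideas with a degree term in the dual output. This gives an exactly feasible pair whose quality is controlled by $N/\mathrm{opt}(\boldsymbol A)$. No result of the cited papers is used in the proof.

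### 2.2 Connection with GNNs

In one layer of a GNN, each node aggregates features of its neighbors and applies an update function shared by all nodes on its side of the graph. Nodes have no identifiers. The *width* is the number of real features per node. The *depth* is the number of layers, and we count each multiplication by $\boldsymbol A$ or $\boldsymbol A^T$ as a separate layer.

As in the explicit network of Li et al. (2025, Appendix A), updates are built from linear combinations, products and prescribed scalar functions, evaluated exactly. That network uses sum and maximum aggregation, a reciprocal, a step function and a truncated exponential. Ours uses sum aggregation and the two functions $z\mapsto z^p$ and $z\mapsto z^{-1/p}$. We set $0^{-1/p}:=0$, which affects only isolated nodes.

## 3 MAIN RESULT

Let $\mathcal A_{m,n,N}$ be the set of binary $m\times n$ matrices with exactly $N$ ones, and let $\mathcal A^+_{m,n,N}$ consist of those without zero columns. Logarithms are to base 2.

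**Theorem 1.** *Given $\epsilon>0$, $0<\eta<1$ and $D>0$, put*

$$K:=\Big(\frac{1+D}{\eta}\Big)^3,\qquad p:=\Big\lceil\frac{2\log K}{\log(1+\epsilon)}\Big\rceil.\tag{2}$$

*There is a GNN of width $2$ and depth $2p(p+1)+1$ with the following property. Whenever $1\le N\le D\min(m,n)$, it outputs $(1+\epsilon)$-approximate solutions to both the primal and the dual LP for at least a $1-\eta$ fraction of the matrices in $\mathcal A_{m,n,N}$. The same holds for $\mathcal A^+_{m,n,N}$.*

One network serves all such $m,n,N$. The conclusion therefore also holds for unions of these classes, such as the matrices with at most $N$ ones.

**Remark 2.** For $\epsilon\le1\le D$, the depth is $O(\epsilon^{-2}\log^2(2D/\eta))$. Appendix A checks that it is below the bound in Remark 3 of Li et al. (2025), constants included. In their example ($m=n$, $N=20m$, $\epsilon=1$, $\eta=0.01$), we get $p=67$ and depth $9113$, compared with $54079$.

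We first show that most instances satisfy $N\le K\cdot\mathrm{opt}(\boldsymbol A)$. We then construct a network that succeeds on every such instance.

### 3.1 Notation and a property of average instances

Let $\boldsymbol d:=\boldsymbol A\boldsymbol 1$ be the vector of row sums, so $|\boldsymbol d|=N$. Let $c_j$ be the sum of column $j$, and let $n'$ be the number of non-zero columns.

**Lemma 1.** *If $1\le N\le D\min(m,n)$ and $\boldsymbol A$ is uniform in $\mathcal A_{m,n,N}$ or in $\mathcal A^+_{m,n,N}$, then $N\le K\cdot\mathrm{opt}(\boldsymbol A)$ with probability at least $1-\eta$.*

*Proof.* Put $R:=\frac1N\sum_i d_i^2$ and $C:=N/n'$. On the non-zero columns, set $x_j:=1/(\boldsymbol A^T\boldsymbol d)_j$. This vector is feasible, because $x_j\le1/d_i$ whenever $A_{ij}=1$. By the Cauchy–Schwarz inequality,

$$\mathrm{opt}(\boldsymbol A)\ge|\boldsymbol x|\ge\frac{n'^2}{|\boldsymbol A^T\boldsymbol d|}=\frac{n'^2}{\sum_i d_i^2}=\frac{N}{RC^2}.$$

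In either model, condition on the column sums. The supports of the columns are then independent uniform subsets of the prescribed sizes, so

$$\mathbb E\Big[\sum_i d_i^2\ \Big|\ c_1,\dots,c_n\Big]=N+\sum_{j\ne k}\frac{c_jc_k}{m}\le N+\frac{N^2}{m}.$$

Hence $\mathbb E[R]\le1+D$.

In $\mathcal A^+_{m,n,N}$ we have $C=N/n\le D$. In $\mathcal A_{m,n,N}$, Cauchy–Schwarz gives $C\le\frac1N\sum_jc_j^2$, so the same count applied to $\boldsymbol A^T$ gives $\mathbb E[C]\le1+D$.

By the AM–GM inequality, $\mathbb E[(RC^2)^{1/3}]\le\mathbb E[R+2C]/3\le1+D$. Markov's inequality now shows that $RC^2\le K$ with probability at least $1-\eta$. □

### 3.2 Construction of the GNN

---

**Algorithm 1:** A multiplicative iteration for binary LPs

**Parameters:** a real $K\ge1$ and an integer $p\ge1$. Set $L:=p(p+1)$ and $\lambda:=K^{1/(p+1)}$.

**Initialize** $\boldsymbol x^0:=\boldsymbol 1$ and $y_i^0:=d_i^{\,p}$ for all $i$.

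**For** $\ell=1,\dots,L$, compute for all $j$ and then for all $i$:

$$x_j^{\ell}:=x_j^{\ell-1}\,(\boldsymbol A^T\boldsymbol y^{\ell-1})_j^{-1/p},\qquad y_i^\ell:=(\boldsymbol A\boldsymbol x^\ell)_i^{\,p}.$$

**Return**

$$\hat{\boldsymbol x}:=\frac1L\sum_{\ell=1}^L\boldsymbol x^\ell,\qquad \hat{\boldsymbol y}:=\frac1{p+L}\Big(\frac pK\,\boldsymbol d+\lambda\sum_{\ell=1}^L\boldsymbol y^\ell\Big).$$

---

Algorithm 1 is already a GNN. Each node stores two numbers: its current iterate and the running sum that becomes its output. The first layer computes $\boldsymbol d=\boldsymbol A\boldsymbol x^0$, which initializes both features of the right nodes. Each iteration takes two more layers. The width is thus 2, the depth is $2L+1$, and the update functions depend only on $K$ and $p$.

### 3.3 Correctness

**Lemma 2.** *For every binary $\boldsymbol A$, the outputs $\hat{\boldsymbol x}$ and $\hat{\boldsymbol y}$ are primal and dual feasible, respectively. If $N\le K\cdot\mathrm{opt}(\boldsymbol A)$, then $|\hat{\boldsymbol y}|\le K^{2/p}|\hat{\boldsymbol x}|$.*

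Zero rows and columns correspond to isolated nodes, which output 0 and influence no other node. We may therefore assume that there are none. Then $m\le N$ and all iterates are positive. For the analysis, we continue the iteration past step $L$.

In the first two claims, fix $\ell\ge1$ and abbreviate

$$\boldsymbol x:=\boldsymbol x^{\ell-1},\qquad\boldsymbol y:=\boldsymbol y^{\ell-1},\qquad r_j:=(\boldsymbol A^T\boldsymbol y)_j^{-1/p}.$$

Thus $y_i=(\boldsymbol A\boldsymbol x)_i^p$ and $x_j^\ell=x_jr_j$.

**Claim 1.** *We have $\boldsymbol A\boldsymbol x^\ell\le\boldsymbol 1$. In particular, $\boldsymbol x^\ell\le\boldsymbol 1$, and the average $\hat{\boldsymbol x}$ is feasible.*

*Proof.* If $A_{ij}=1$, then $(\boldsymbol A^T\boldsymbol y)_j\ge y_i$, so $r_j\le1/(\boldsymbol A\boldsymbol x)_i$. Hence $(\boldsymbol A\boldsymbol x^\ell)_i=\sum_jA_{ij}x_jr_j\le1$. □

**Claim 2.** $|\boldsymbol y^\ell|\le N^{1/(p+1)}\,|\boldsymbol x^\ell|^{p/(p+1)}$.

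*Proof.* For each $i$, Jensen's inequality with the weights $A_{ij}x_j/(\boldsymbol A\boldsymbol x)_i$ gives

$$(\boldsymbol A\boldsymbol x^\ell)_i^{p+1}=(\boldsymbol A\boldsymbol x)_i^{p+1}\Big(\sum_j\frac{A_{ij}x_j}{(\boldsymbol A\boldsymbol x)_i}\,r_j\Big)^{p+1}\le y_i\sum_jA_{ij}x_jr_j^{p+1}.$$

Summing over $i$ and using $\sum_iA_{ij}y_i=r_j^{-p}$, we get

$$\sum_i(\boldsymbol A\boldsymbol x^\ell)_i^{p+1}\le\sum_jx_jr_j=|\boldsymbol x^\ell|.$$

By Hölder's inequality, $|\boldsymbol y^\ell|=\sum_i(\boldsymbol A\boldsymbol x^\ell)_i^p\le m^{1/(p+1)}|\boldsymbol x^\ell|^{p/(p+1)}$, and $m\le N$. □

**Claim 3.** $\boldsymbol A^T\hat{\boldsymbol y}\ge\boldsymbol 1$.

*Proof.* Fix $j$, and note that $(\boldsymbol A^T\boldsymbol d)_j^p\ge\sum_iA_{ij}d_i^{\,p}=(\boldsymbol A^T\boldsymbol y^0)_j$. Telescoping the update rule and applying Claim 1,

$$(\boldsymbol A^T\boldsymbol d)_j^p\prod_{\ell=1}^L(\boldsymbol A^T\boldsymbol y^\ell)_j\ \ge\ \prod_{\ell=0}^L(\boldsymbol A^T\boldsymbol y^\ell)_j=\Big(\frac{x_j^0}{x_j^{L+1}}\Big)^p\ge1.\tag{3}$$

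Now $(\boldsymbol A^T\hat{\boldsymbol y})_j$ is the arithmetic mean of $p+L$ numbers: $p$ copies of $(\boldsymbol A^T\boldsymbol d)_j/K$, and $\lambda(\boldsymbol A^T\boldsymbol y^\ell)_j$ for $\ell=1,\dots,L$. Since $\lambda^L=K^p$, their product is the left side of (3). By AM–GM, their mean is at least 1. □

*Proof of Lemma 2.* Claims 1 and 3 give feasibility. Suppose that $N\le K\cdot\mathrm{opt}(\boldsymbol A)$. Since $\hat{\boldsymbol y}$ is feasible, $N\le K|\hat{\boldsymbol y}|$, and so

$$(p+L)|\hat{\boldsymbol y}|=\frac{pN}K+\lambda\sum_{\ell=1}^L|\boldsymbol y^\ell|\le p|\hat{\boldsymbol y}|+\lambda\sum_{\ell=1}^L|\boldsymbol y^\ell|.$$

Cancel $p|\hat{\boldsymbol y}|$, and then use Claim 2 and the concavity of $t\mapsto t^{p/(p+1)}$:

$$|\hat{\boldsymbol y}|\le\frac\lambda L\sum_{\ell=1}^L|\boldsymbol y^\ell|\le(KN)^{1/(p+1)}\,|\hat{\boldsymbol x}|^{p/(p+1)}.$$

Therefore $|\hat{\boldsymbol y}|^{p+1}\le KN|\hat{\boldsymbol x}|^p\le K^2|\hat{\boldsymbol y}|\,|\hat{\boldsymbol x}|^p$, which gives $|\hat{\boldsymbol y}|\le K^{2/p}|\hat{\boldsymbol x}|$. □

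*Proof of Theorem 1.* Take Algorithm 1 with the parameters (2), for which $K^{2/p}\le1+\epsilon$. By Lemmas 1 and 2, for at least a $1-\eta$ fraction of either class, the outputs are feasible and satisfy

$$|\hat{\boldsymbol x}|\le\mathrm{opt}(\boldsymbol A)\le|\hat{\boldsymbol y}|\le(1+\epsilon)|\hat{\boldsymbol x}|.$$

Both outputs are then $(1+\epsilon)$-approximate. □

**Remark 3.** Lemma 2 also gives the worst-case result for bounded row and column sums (Li et al., 2025, Theorem 2). The vector $\boldsymbol 1/\Gamma_d$ is feasible and $N\le n'\Gamma_p$, so one may take $K=\Gamma_p\Gamma_d$.

## 4 CONCLUSION

The constant-depth theorem for sparse binary LPs follows from a direct analysis of one multiplicative update, with no reduction to bounded degrees and no external solver. The proof also gives a deterministic condition for success: a fixed network of width two handles every binary LP whose optimum is at least a fixed fraction of its number of non-zero entries. To extend the theorem to another distribution on binary matrices, it suffices to verify this condition. Like the original theorem, the result concerns what a GNN can represent, and it leaves open whether training finds such a network.

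## REFERENCES

Zeyuan Allen-Zhu and Lorenzo Orecchia. Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. In *SODA*, 2015. arXiv:1407.1925.

Ziang Chen, Jialin Liu, Xinshang Wang, and Wotao Yin. On representing linear programs by graph neural networks. In *ICLR*, 2023.

Chun-Neng Chu and Yen-Huan Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.

Michael B. Cohen, Ben Cousins, Yin Tat Lee, and Xin Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019. arXiv:1905.11580.

Jelena Diakonikolas and Guy Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

Jelena Diakonikolas and Lorenzo Orecchia. Solving packing and covering LPs in $\tilde O(1/\epsilon^2)$ distributed iterations with a single algorithm and simpler analysis. arXiv:1710.09002, 2017.

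Cédric Févotte and Jérôme Idier. Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Computation*, 23(9):2421–2456, 2011.

Fabian Kuhn, Thomas Moscibroda, and Roger Wattenhofer. The price of being near-sighted. In *SODA*, pp. 980–989, 2006.

Fabian Kuhn, Thomas Moscibroda, and Roger Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63(2):17:1–17:44, 2016.

Daniel D. Lee and H. Sebastian Seung. Algorithms for non-negative matrix factorization. In *Advances in Neural Information Processing Systems 13*, 2001.

Bingheng Li, Linxin Yang, Yupeng Chen, Senmiao Wang, Haitao Mao, Qian Chen, Yao Ma, Akang Wang, Tian Ding, Jiliang Tang, and Ruoyu Sun. PDHG-unrolled learning-to-optimize method for large-scale linear programming. In *ICML*, 2024a.

Qian Li, Minghui Ouyang, and Yuyi Wang. A simple distributed algorithm for sparse fractional covering and packing problems. arXiv:2409.16168, 2024b.

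Qian Li, Tian Ding, Linxin Yang, Minghui Ouyang, Qingjiang Shi, and Ruoyu Sun. On the power of small-size graph neural networks for linear programming. In *NeurIPS*, 2024c.

Qian Li, Minghui Ouyang, Tian Ding, Yuyi Wang, Qingjiang Shi, and Ruoyu Sun. Towards explaining the power of constant-depth graph neural networks for structured linear programming. In *ICLR*, 2025.

Chendi Qian, Didier Chételat, and Christopher Morris. Exploring the power of graph neural networks in solving linear optimization problems. In *AISTATS*, pp. 1432–1440, 2024.

## A COMPARISON OF THE DEPTH BOUNDS

This appendix supports Remark 2 and is not needed for Theorem 1. With $\alpha=m/n$ and $\beta=N/m$, Li et al. (2025) state the depth bound $10\gamma\beta\log(\gamma\alpha\beta)/\epsilon^2$, where

$$\gamma=2+\frac1\beta\log^2\frac{48\alpha\beta}{\eta\epsilon}+\frac1{\alpha\beta}\log^2\frac{48\beta}{\eta\epsilon}.$$

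We compare the bounds for $\epsilon\le1$, since their expression tends to 0 as $\epsilon\to\infty$. We also take $N\ge n$, since otherwise every matrix has a zero column.

Let $D=\max(\beta,\alpha\beta)\ge1$ and $v=\log(48D/\eta)>5$. Both $\gamma\beta$ and $\gamma\alpha\beta$ are at least $v^2$, as the second term of $\gamma$ shows when $\alpha\ge1$ and the third shows when $\alpha<1$. Their bound is therefore at least $20v^2(\log v)/\epsilon^2$.

For our network, $\log((1+D)/\eta)\le v-4$ and $\log(1+\epsilon)\ge\epsilon$, so $p+1\le6(v-3)/\epsilon$. The depth is thus at most $2(p+1)^2\le72(v-3)^2/\epsilon^2$.

It remains to check that $72(1-3/v)^2<20\log v$. For $5<v\le13$, the left side is below 43 and the right side is above 46. For $v>13$, the left side is below 72 and the right side is above 72.
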